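# Exact connectivity thresholds for constant-weight leaderless motions of generic affine formations with minimum degree linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of single integrators in $\mathbb R^m$ can perform an affine collective motion without leaders when the motion is encoded in constant Laplacian weights. The existing design starts from a graph that can hold the shape at rest, which must be $(m+1)$-rooted. This paper determines how much connectivity the motion itself needs. We consider connected undirected graphs, signed and possibly asymmetric weights, and shapes that are generic relative to the motion. Suppose that every agent has at least $2m+4$ neighbors and that at most one agent separates the graph into three or more parts. Then the infimum of the exponent of the shape error is the largest real part of an eigenvalue of the motion's generator whose geometric multiplicity exceeds the rootedness of the graph. If no such eigenvalue exists, convergence can be made arbitrarily fast. With $4m+4$ neighbors, we give a necessary and sufficient condition, on every connected graph, for the exponent to lie below the growth rate of the motion. For rigid motions this is global exponential stability. Under that degree bound, connectedness alone suffices for planar rotations and spatial screw motions. We do not bound the size of the weights.

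## I. Introduction

A robot swarm that keeps a geometric pattern depends on its sensing links, and a basic question is which networks of links are sufficient. For affine formations at rest, Lin et al. [2] gave the answer. A generic shape in $\mathbb R^m$ can be stabilized by constant weights if and only if the graph is $(m+1)$-rooted. If the weights must be symmetric, the condition is universal rigidity.

Garcia de Marina, Jimenez Castellanos and Yao [1] showed that modified weights make the formation translate, rotate, scale or shear without the leaders used in [3]. Their proof treats the motion as a perturbation of a stable static formation, so it inherits the static graph condition. The planar technique with complex weights [4] follows the same plan, and the multicluster design in [5] aligns two clusters through $m+1$ bridging agents. Connected graphs are known to suffice for related tasks when agents keep internal states and exchange messages [6], [7]. The controller in [1] does neither.

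This paper shows that the static condition is the worst case of a rule that depends on the motion. An affine motion has a generator $H$ of size $m+1$. Let $\nu_\lambda$ be the geometric multiplicity of its eigenvalue $\lambda$, and let $\rho$ be the largest $k\le m+1$ for which the graph is $k$-rooted. For connected undirected graphs, shapes generic relative to $H$, and weights that need not be symmetric, we prove two results.

1. Suppose that the minimum degree is at least $2m+4$, and that at most one node leaves three or more components when removed. The second assumption holds in every 2-rooted graph. Then the infimum of the exponent of the shape error is $\max\{\operatorname{Re}\lambda:\nu_\lambda>\rho\}$.
2. Suppose only that the minimum degree is at least $4m+4$. Then the exponent can be placed below the growth rate of the motion if and only if $\nu_\lambda\le\rho$ for the eigenvalues of largest real part.

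At rest, $H=0$ and $\nu_0=m+1$, which gives the threshold of [2]. For a planar rotation all multiplicities equal one. Under these degree bounds, therefore, a team can hold a shape in motion on a graph where no constant weights hold it at rest.

The obstruction that we find is a decentralized fixed mode [8]. General results that move the other modes use dynamic controllers [8], [9], and our main task is to move them with constant real weights. We linearize around a controller whose characteristic polynomial vanishes identically, an idea from output feedback theory [10]–[12], and we finish with the one-gain-at-a-time argument of Fisher and Fuller [13]. The new part is the construction of such a singular controller on the given graph, together with the proof that it loses no further modes.

The paper has eight sections. Section II fixes the notation, and Section III presents the dynamics and the obstruction. Section IV builds the singular controller, and Section V turns it into weights. Section VI proves the two theorems, Section VII gives examples, and Section VIII lists what remains open.

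## II. Preliminaries

### A. Notation and graph theory

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n$ nodes and minimum degree $\delta$. For $I\subseteq\mathcal V$, the set $\partial I$ consists of the nodes outside $I$ with a neighbor in $I$. We write $\mathcal N[I]=I\cup\partial I$ and $\mathcal N[i]=\mathcal N[\{i\}]$. A *junction* is a node whose removal leaves at least three components.

A real $n\times n$ matrix is *local* if its $i$th row is supported on $\mathcal N[i]$ for every $i$. One subscript selects rows of a matrix, and two subscripts select a block. We abbreviate $sI-H$ to $s-H$. Numbers are *generic over* a field if they are algebraically independent over it.

**Definition 1.** The graph is *$k$-rooted* if there is a set $\mathcal R$ of $k$ nodes, the roots, such that $|\partial I|\ge k$ for every nonempty $I\subseteq\mathcal V\setminus\mathcal R$. The *rootedness* $\rho$ is the largest such $k\le m+1$.

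By Menger's theorem, this means that every other node is joined to $\mathcal R$ by $k$ otherwise disjoint paths, as in [2]. Every connected graph is 1-rooted. If $\delta\ge k-1$, dropping one root shows that a $k$-rooted graph is $(k-1)$-rooted. A 2-rooted graph has no junction, since each of the three components would have to contain a root.

We use the linear case of Rado's theorem [14]. For subspaces $\mathcal L_i$, $i\in I$, of a finite-dimensional complex space, the largest rank of a family $w_i\in\mathcal L_i$ is
$$\min_{S\subseteq I}\Big(|I\setminus S|+\dim\sum_{i\in S}\mathcal L_i\Big).\tag{1}$$
Minors are multilinear, so this rank is attained with each $w_i$ in any given spanning set of $\mathcal L_i$.

We call $I$ *critical* if it is inclusion-minimal with $\dim\sum_{i\in I}\mathcal L_i<|I|$. By (1), a general choice of $w_i\in\mathcal L_i$ then has every $|I|-1$ of its members independent. After rescaling, its only linear relation, up to a factor, is $\sum_iw_i=0$.

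### B. Affine desired shape and motion

Let $p_1^*,\dots,p_n^*\in\mathbb R^m$ be the reference shape. Let $P$ have rows $P_i=[1,\ p_i^{*T}]$. We store a configuration as the $n\times m$ matrix $X$ with rows $p_i^T$. The *desired shape* is the set of affine images of $p^*$,
$$\mathcal S=\{PC:\ C\in\mathbb R^{(m+1)\times m}\}.$$

An *affine motion* assigns the velocity $Wp_i^*+b$ to agent $i$ in the reference shape, where $W\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$. Its generator and its multiplicities are
$$H=\begin{bmatrix}0&b^T\\0&W^T\end{bmatrix},\qquad \nu_\lambda=\dim\ker(\lambda-H).$$
The shape is *generic relative to the motion* if its coordinates are generic over the field $\mathbb F$ generated by the entries of $H$. For each motion, almost every shape has this property.

## III. Agent dynamics and the obstruction to stabilization

As in [1], the agents follow
$$\dot p_i=-\sum_{j:(i,j)\in\mathcal E}\tilde w_{ij}(p_i-p_j),\tag{2}$$
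with constant real weights, where $\tilde w_{ij}\ne\tilde w_{ji}$ is allowed. Thus $\dot X=AX$, where $-A$ is the modified Laplacian. The weights give the prescribed velocities at $p^*$ exactly when
$$AP=PH.\tag{3}$$
Conversely, a local solution of (3) has zero row sums, so it comes from a law of the form (2). Under (3), the set $\mathcal S$ is invariant, and the trajectories in it are $Pe^{tH}C$.

The *transverse eigenvalues* are those of the map induced by $A$ on $\mathbb C^n/\operatorname{range}P$. They are the roots of $\det(s-A)/\det(s-H)$. Let $\alpha(A)$ be their largest real part, and set
$$\alpha^*=\inf\{\alpha(A):\ A\text{ is local and satisfies (3)}\}.$$
The distance from $X(t)$ to $\mathcal S$ is $O(e^{\beta t})$ for every $\beta>\alpha(A)$. It tends to zero from all initial conditions if and only if $\alpha(A)<0$.

**Lemma 1.** *Suppose that $\delta\ge m$ and that any $m+1$ rows of $P$ are independent. If $\nu_\lambda>\rho$, then $\lambda$ is a transverse eigenvalue of every local solution of (3).*

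*Proof.* Let the $k=\nu_\lambda$ columns of $V$ be a basis of $\ker(\lambda-H)$. If $\lambda$ is not transverse, then $\ker(\lambda-A)$ lies in the range of $P$, so it equals the range of $PV$. Choose $n-k$ independent rows of $\lambda-A$, and let $\mathcal R$ index the others.

Take a nonempty $I\subseteq\mathcal V\setminus\mathcal R$. The rows indexed by $I$ are independent, are supported on $\mathcal N[I]$, and annihilate $P_{\mathcal N[I]}V$, which has rank $k$. Hence $|I|\le|\mathcal N[I]|-k$. The graph is therefore $k$-rooted, a contradiction. ∎

## IV. A singular modified Laplacian matrix

We will later rescale the rows of $P$ and append columns to it. In Sections IV and V we therefore take arbitrary $H\in\mathbb R^{r\times r}$ and $P\in\mathbb R^{n\times r}$, together with a design vector $g$. The quantities $\mathbb F$, $\nu_\lambda$ and $\alpha(A)$ are defined as before.

**Assumption 1.**

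- (a) $\delta\ge2r+2$.
- (b) The entries of $P$ are generic over $\mathbb F$.
- (c) $g\in\mathbb Q^r$, and $g\notin\operatorname{range}(\lambda-H)$ for every eigenvalue $\lambda$ of $H$.

The vectors satisfying (c) are dense in $\mathbb R^r$.

### A. Fast and slow agents

We divide the team into fast agents $Z$ and slow agents $T$. A common displacement of the fast agents will carry one error signal across the graph, and the slow agents will use that signal as an observer would.

**Lemma 2.** *There is a partition $\mathcal V=Z\cup T$ such that:*

- *(i) $Z$ is nonempty, induces a connected subgraph, and contains every cut node;*
- *(ii) $|\partial Y|\ge2r+1$ for every nonempty $Y\subseteq Z$;*
- *(iii) every node of $T$ has at least two neighbors in $Z$.*

*Proof.* Take a spanning tree with the largest number of leaves, and let $Z_0$ be its set of non-leaves. This set satisfies (i), and every other node has a neighbor in it.

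Let $v\in Y\subseteq Z_0$. Root the tree at $v$, and make $v$ the parent of each of its neighbors in $\mathcal G$. The result is a spanning tree in which all old leaves remain leaves. By maximality it has no other leaves. Each of its at least $\delta$ branches at $v$ therefore contains a node outside $Y$, and hence a node of $\partial Y$. So $Z_0$ satisfies (ii).

Let $Z\supseteq Z_0$ be maximal subject to (ii). It still satisfies (i). For $v\in T$, maximality gives a set $Y\subseteq Z\cup\{v\}$ with $v\in Y$ and $|\partial Y|\le2r$. All neighbors of $v$ in $T$ belong to $\partial Y$, and (iii) follows. ∎

Let $x$ be the indicator vector of $Z$, and let $E$ be the diagonal indicator matrix of $T$. Put
$$Q=[P,\ x],\qquad \Phi(s)=[s-H,\ -g].$$
By genericity,
$$\operatorname{rank}Q_M=r+1\quad\text{whenever } |M|\ge r+1\text{ and }M\cap Z\ne\emptyset.\tag{4}$$
This applies to every $\mathcal N[i]$. Also $|T|\ge2r+1$ by (ii), so $P_T$ has rank $r$.

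Let $\mathcal B$ be the set of local matrices $B$ with $BP=EPH$ and $Bx=EPg$. Equivalently,
$$(sE-B)Q=EP\,\Phi(s).\tag{5}$$
By (4), $\mathcal B$ is a product of nonempty affine spaces, one for each row. Every pencil $sE-B$ with $B\in\mathcal B$ is singular, because
$$(sE-B)\psi(s)=0,\qquad \psi(s):=x+P(s-H)^{-1}g.\tag{6}$$

### B. Locally affine vectors

We write elements of $\mathbb C^{r+1}$ as $a=(c,t)$, so that $Qa=Pc+tx$. The next lemma is a form of the stress argument from generic rigidity [15]. The counts that follow from it are related to those of scene analysis [16].

**Lemma 3.** *Let $\mathbb K\subseteq\mathbb C$ be a field and let $Y\subseteq\mathcal V$. For $i\in I$, let $M_i\subseteq\mathcal V$, let $K_i\subseteq\mathbb C^{r+1}$ be spanned by vectors in $\mathbb K^{r+1}$, and put*
$$\mathcal L_i=\{\text{rows } w\text{ supported on }M_i:\ wQK_i=0\}.\tag{7}$$
*Suppose that the entries of the rows $P_v$, $v\in\bigcup_iM_i$, are generic over $\mathbb K$. Suppose also that $I$ is critical for the restrictions of the $\mathcal L_i$ to the columns $Y$. If $\xi$ is supported on $Y$ and agrees on each $M_i$ with $Q(c_i,t_i)$, where $(c_i,t_i)\in K_i$, then all the $c_i$ are equal.*

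*Proof.* Choose $w_i\in\mathcal L_i$ such that the only relation among their restrictions to $Y$ is that they sum to zero. Fix $v\in\bigcup_iM_i$ and $l\le r$. By algebraic independence, there is a derivation $'$ of $\mathbb C$ with $P_{vl}'=1$ that vanishes on $\mathbb K$ and on all other entries of the rows in the statement.

For $a\in K_i\cap\mathbb K^{r+1}$, differentiating $w_iQa=0$ gives $w_i'Qa=-w_{iv}a_l$. By linearity this holds for all $a\in K_i$. Each $w_i'$ is supported on $M_i$, and $\sum_iw_i'$ vanishes on $Y$. Therefore
$$0=\sum_iw_i'\xi=-\sum_iw_{iv}c_{il}.$$
Since $v$ is arbitrary, $\sum_ic_{il}w_i=0$. Uniqueness of the relation shows that $c_{il}$ does not depend on $i$. ∎

**Lemma 4.** *For every nonempty $Y\subsetneq Z$, the minor $\det B_{YY}$ is not identically zero on $\mathcal B$.*

*Proof.* For $i\in Y$, the possible rows $B_i$ span the space (7) with $M_i=\mathcal N[i]$ and $K_i=\mathbb C^{r+1}$. If the minor vanishes identically, (1) gives a set $I\subseteq Y$ that is critical for the restrictions to $Y$. These restrictions span fewer than $|I|$ dimensions, so they annihilate some $\xi\ne0$ supported on $I$.

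By Lemma 3, $\xi=Pc+t_ix$ on $\mathcal N[i]$, with one $c$ for all $i\in I$. Adjacent nodes of $I\subseteq Z$ have equal $t_i$. Thus, for each component $I'$ of the subgraph induced by $I$, there is one $a$ with $\xi=Qa$ on $\mathcal N[I']$.

The vector $\xi$ vanishes on $\partial I'$. By Lemma 2, this set has at least $r+1$ nodes, and it meets $Z$ because $I'\ne Z$. Hence $a=0$ by (4). This holds for every component, so $\xi=0$, a contradiction. ∎

### C. The rank of the pencil

Fix $\lambda\in\mathbb C$, and put $\Phi=\Phi(\lambda)$, $K=\ker\Phi$ and $k=\dim K$. Assumption 1(c) gives $k=\max\{1,\nu_\lambda\}$. We study the $n\times(n+r)$ matrix
$$R_B(\lambda)=[\lambda E-B,\ -EP].$$

For $S\subseteq\mathcal V$, let $\mathcal X_S\subseteq\mathbb C^n\times\mathbb C^r$ be the space annihilated by the rows $i\in S$ of $R_B(\lambda)$ for *all* $B\in\mathcal B$. Any real row supported on $\mathcal N[i]$ that annihilates $Q$ can be added to $B_i$. By (5), it follows that $(\xi,d)\in\mathcal X_S$ exactly when there are vectors $a_i=(c_i,t_i)$ with
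$$\xi=Qa_i\ \text{ on }\mathcal N[i]\quad(i\in S),\qquad P_i(\Phi a_i-d)=0\quad(i\in S\cap T).\tag{8}$$
By (4), each $a_i$ is a well-defined linear function on $\mathcal X_S$. The space $\mathcal X_S$ contains all the *trivial pairs* $(Qa,\Phi a)$. We put $\mathcal X_S^0=\{\xi:(\xi,0)\in\mathcal X_S\}$.

Two agents of $S$ are in the same *class* if their functions $a_i$ coincide. A class is *locked* if $\Phi a_i=d$ throughout $\mathcal X_S$.

Let $J$ be a set of at most one node such that the entries of $P$ outside the rows $J$ are generic over $\mathbb F(\lambda)$. Such a set exists, because adjoining $\lambda$ to the base field lowers a transcendence degree by at most one. For $S\subseteq\mathcal V\setminus J$ and $i\in S$, define $\mathcal L_i$ by (7) with
$$M_i=\mathcal N[\text{class of }i]\setminus J,\qquad K_i=\begin{cases}K&\text{if the class of $i$ is locked},\\ \mathbb C^{r+1}&\text{otherwise.}\end{cases}$$
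Every $\mathcal L_i$ annihilates $\mathcal X_S^0$. If no class is locked, it annihilates $\xi$ for every $(\xi,d)\in\mathcal X_S$.

The following lemma is the step at which the motion lowers the required connectivity from $r$ to $k$.

**Lemma 5.** *Let $S\subseteq\mathcal V\setminus J$. Every $I\subseteq S$ that is critical for these spaces lies in one locked class and satisfies $|\partial I\setminus J|<k$.*

*Proof.* Let $I_1,\dots,I_h$ be the nonempty intersections of $I$ with the classes.

*Step 1: the boundary is small.* Put $M=\bigcup_{i\in I}M_i$, and let $\Xi\subseteq\mathbb C^M$ be the annihilator of $\sum_{i\in I}\mathcal L_i$. Since $I$ is critical,
$$\dim\Xi\ge|M|-|I|+1\ge|\partial I\setminus J|+1.\tag{9}$$
A vector of $\Xi$ agrees on $M_i$ with $Q(c,t)$ for some $(c,t)\in K_i$, and one such pair serves a whole class. By Lemma 3 with $Y=\mathcal V$, the vector $c$ is common to the $h$ classes. Hence $\dim\Xi\le r+h$, and
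$$|\partial I|\le r+h.\tag{10}$$

*Step 2: the classes see disjoint sets of fast agents.* We claim that the functions $c_i$, $i\in I$, coincide on $\mathcal X_S$. If $I$ meets no locked class, Lemma 3 applies directly. If $i_0\in I$ is in a locked class, first subtract the trivial pair with $a=a_{i_0}$. This shifts all the $a_i$ equally and makes $d=0$. Then $a_i\in K_i$ for all $i$, and Lemma 3 applies again.

Put $Z_l=\mathcal N[I_l]\cap Z$, which is nonempty. For $z\in Z_l$ and $i\in I_l$, we have $\xi_z=P_zc+t_i$. Two classes with a common $z$ would have equal functions $a_i$, so the sets $Z_l$ are disjoint.

If $Z_l\subseteq I$, disjointness gives $Z_l\subseteq I_l$. Then $Z_l$ contains all its neighbors in $Z$, so $Z_l=Z$ and $h=1$. Thus, when $h\ge2$, every $Z_l$ contains a node of $\partial I$, and that node lies in no other $\mathcal N[I_{l'}]$. For every $h$, (10) now gives
$$|\mathcal N[I_l]\cap\partial I|\le r+1.\tag{11}$$

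*Step 3: there are many slow agents.* Put $n_l=|I_l\cap T|$. We show that
$$n_l\ge1\ \text{ for all } l,\qquad \sum_l(n_l-1)\ge r-1.\tag{12}$$
Suppose that $Y=I_l\cap Z$ is nonempty. By disjointness, each node of $\partial Y\cap I$ lies in $I_l\cap T$. Lemma 2(ii) and (11) give $n_l\ge r$. A set $I_l$ that misses $Z$ has $n_l\ge1$. This proves (12) whenever $I$ meets $Z$.

If $I\subseteq T$, then each $Z_l$ lies in $\partial I$ and has at least two nodes, by Lemma 2(iii). For $i\in I_1$, the set $\mathcal N[i]$ has at least $2r+3$ nodes, of which at most $r+h-2(h-1)$ lie in $\partial I$. Hence $|I|\ge r+h+1$, and (12) holds again.

*Step 4: locking.* Take $(\xi,d)\in\mathcal X_S$, and put $\eta=(\lambda-H)c-d$ and $\hat P_i=P_i/(P_ig)$. By (8), $t_i=\hat P_i\eta$ for $i\in I\cap T$.

In each $I_l$, subtract the row $\hat P_i$ of one slow agent from those of the other slow agents. By (12), this gives at least $r-1$ rows that annihilate $\eta$. The $\hat P_i$ are generic points of the affine hyperplane $\{w:wg=1\}$, so these differences span the annihilator of $g$. Therefore $\eta=tg$ for some $t$.

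It follows that $t_i=t$ in every class and that $\Phi a_i=d$. Thus $h=1$ and the class is locked. Now $\dim\Xi\le k$, and (9) completes the proof. ∎

Let $\Lambda$ be the finite set consisting of

- the eigenvalues $\lambda$ of $H$ for which $\mathcal G$ is not $\nu_\lambda$-rooted;
- for each junction $j$, the eigenvalues of $H-gP_j$ that are not eigenvalues of $H$.

**Lemma 6.** *There is $B\in\mathcal B$ such that $B_{YY}$ is invertible for all nonempty $Y\subsetneq Z$, and $\operatorname{rank}R_B(\lambda)\ge n-1$ for all $\lambda\notin\Lambda$.*

*Proof.* Fix $\lambda\notin\Lambda$. We first prove that
$$\operatorname{codim}\mathcal X_S\ge|S|-1\quad\text{for all }S\subseteq\mathcal V.\tag{13}$$

*Case 1: $P$ is generic over $\mathbb F(\lambda)$.* This case includes the eigenvalues of $H$. Take $J=\emptyset$. The graph is $k$-rooted; let $\mathcal R$ be a set of roots.

If no class is locked, Lemma 5 excludes critical sets. The $\mathcal L_i$ then give $|S|$ independent equations on $\mathcal X_S$.

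If some class is locked, then $d$ is confined to the range of $\Phi$, of dimension $r+1-k$. By Lemma 5, $S\setminus\mathcal R$ contains no critical set, so $\dim\mathcal X_S^0\le n-|S|+k$. Adding the two dimensions gives (13).

When $k=1$, the only possible critical set is $\mathcal V$. So in Case 1 we also have
$$\operatorname{codim}\mathcal X_S\ge|S|\quad\text{if }k=1\text{ and }S\ne\mathcal V.\tag{14}$$

*Case 2: $P$ is not generic over $\mathbb F(\lambda)$.* Now $J=\{j\}$ and $\lambda$ is not an eigenvalue of $H$. Thus $k=1$, and $QK$ is spanned by $\psi=\psi(\lambda)$. Genericity gives $\psi_v\ne0$ for $v\ne j$. If $j$ is a junction, then $j\in Z$ and
$$\psi_j=\frac{\det(\lambda-H+gP_j)}{\det(\lambda-H)}\ne0.$$
It suffices to prove $\dim\mathcal X_S^0\le n-|S|+1$.

Apply Lemma 5 to $S\cap U$ for each component $U$ of $\mathcal G-j$. A critical set has its boundary in $\{j\}$, so it equals $U$. Call $U$ *full* if this occurs. Then $U\subseteq S$, and every $\xi\in\mathcal X_S^0$ equals $\tau_U\psi$ on $U\cup\{j\}$ for a scalar $\tau_U$. If $U$ is not full, the restrictions $\xi_U$ span at most $|U\setminus S|$ dimensions.

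If $\psi_j\ne0$, or if at most one component is full, the values at $j$ and on the full components add at most one dimension. The bound follows.

Otherwise $j$ is not a junction, so there are exactly two components, and both are full. If $j\notin S$, then $\dim\mathcal X_S^0\le2=n-|S|+1$. If $j\in S$, one component $U$ contains at least $r$ neighbors of $j$, and $j\in Z$. By (4) and (8), $\xi=\tau_U\psi$ on all of $\mathcal N[j]$. The two scalars therefore agree, and $\dim\mathcal X_S^0\le1$. This proves (13).

*One matrix for all $\lambda$.* Parametrize each row of $\mathcal B$ affinely over $\mathbb F(P)$, and choose all parameters real and generic over that field. Lemma 4 gives the claim on $B_{YY}$.

If $\lambda\notin\Lambda$ is algebraic over $\mathbb F(P)$, the parameters stay generic over $\mathbb F(P,\lambda)$. Then $R_B(\lambda)$ has the largest rank possible on $\mathcal B$, which is at least $n-1$ by (1) and (13).

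If $\lambda$ is transcendental over $\mathbb F(P)$, we are in Case 1 with $k=1$. The parameters of some $n-1$ rows stay generic over $\mathbb F(P,\lambda)$. These rows are independent by (1) and (14). ∎

## V. Design of the weights

**Proposition 1.** *Under Assumption 1, let $\beta\in\mathbb R$ satisfy $\beta>\operatorname{Re}\lambda$ for all $\lambda\in\Lambda$. Then there is a local $A$ with $AP=PH$ and $\alpha(A)<\beta$.*

*Proof.* Take $B$ from Lemma 6, and write $\chi(s)=\det(s-H)$.

*Step 1: an observer problem.* Fix $z\in Z$ and put $Y=Z\setminus\{z\}$. Let $\hat B$ be the Schur complement of $B_{YY}$ in $B$. Whenever $(B\xi)_Y=0$, the other entries of $B\xi$ are $\hat B(\xi_z,\xi_T)$. Applying this to $x$ and to the columns of $P-xP_z$ gives
$$\hat B=\begin{bmatrix}0&f\\P_Tg&F\end{bmatrix},\qquad fP_T=0,\qquad FP_T=P_T(H-gP_z),$$
for some row $f$ and matrix $F$. These induce a pair $(\bar F,\bar f)$ on $\mathbb R^T/\operatorname{range}P_T$.

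Let $\lambda$ be an unobservable eigenvalue of this pair. There are complex vectors $\xi_T\notin\operatorname{range}P_T$ and $d$ with $f\xi_T=0$ and $(\lambda-F)\xi_T=P_Td$. Extend $\xi_T$ by requiring $\xi_z=0$ and $(B\xi)_Y=0$. Then $(\xi,d)$ is a nontrivial element of $\ker R_B(\lambda)$. The trivial pairs span $r+1$ dimensions, so $\operatorname{rank}R_B(\lambda)\le n-2$. Hence $\lambda\in\Lambda$.

Real output injection assigns the observable eigenvalues arbitrarily, subject to conjugate symmetry [17]. We can therefore choose $y\in\mathbb R^T$ with
$$\det(s-F+yf)=\det(s-H+gP_z)\,\varphi(s),\tag{15}$$
where $\varphi$ is monic of degree $|T|-r$ and has all its roots in $\operatorname{Re}s<\beta$.

*Step 2: leaving the singular pencil.* Extend $y$ to $\hat y$ by $\hat y_z=1$ and $\hat y_Y=0$. By (4), there is a local $\Delta$ with $\Delta P=0$ and $\Delta x=\hat y$. Put $B_\tau=B+\tau\Delta$. By (6),
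$$(sE-B_\tau)\psi(s)=-\tau\hat y.$$
By Cramer's rule, $\tau^{-1}\psi_z(s)\det(sE-B_\tau)$ is the determinant of $sE-B_\tau$ with column $z$ replaced by $-\hat y$. As $\tau\to0$, it tends to
$$\det(-B_{YY})\det\begin{bmatrix}-1&-f\\-y&s-F\end{bmatrix}=-\det(-B_{YY})\det(s-F+yf).$$
Since $\psi_z(s)=\det(s-H+gP_z)/\chi(s)$, equation (15) yields
$$\tau^{-1}\det(sE-B_\tau)\ \longrightarrow\ -\det(-B_{YY})\,\chi(s)\varphi(s).\tag{16}$$
The polynomials on the left have degree at most $|T|$, and the limit has degree exactly $|T|$. So the coefficients and the roots converge.

Whenever $B'P=E'PH$, we have $(sE'-B')P=E'P(s-H)$. Completing $P$ to an invertible matrix shows that $\chi$ divides $\det(sE'-B')$. Call the roots of the quotient the *transverse roots* of $(E',B')$.

Fix a small $\tau\ne0$. By (16), the transverse roots of $(E,B_\tau)$ lie in $\operatorname{Re}s<\beta$. All principal minors of $(B_\tau)_{ZZ}$ are nonzero. For the proper minors this follows by continuity. The full minor is, up to sign, the coefficient of $s^{|T|}$ in $\det(sE-B_\tau)$.

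*Step 3: finite gains for the fast agents.* Choose a local $A^0$ with $A^0P=PH$. Starting from $(E',B')=(E,B_\tau)$, treat the agents $i\in Z$ one at a time. Set $E'_{ii}=\varepsilon$ and add $\varepsilon A^0_i$ to row $i$ of $B'$. This preserves locality and the identity $B'P=E'PH$.

If $U$ is the set of untreated fast agents, $\det(sE'-B')$ has degree $n-|U|$, with leading coefficient
$$\det\big(-(B_\tau)_{UU}\big)\prod_{v\notin U}E'_{vv}\ne0.$$
Each step therefore changes the quotient polynomial from $\varphi_0$ to $\varphi_0+\varepsilon\varphi_1$, where $\deg\varphi_1=\deg\varphi_0+1$. For small $\varepsilon\ne0$, the old roots move arbitrarily little. The one new root is real and asymptotic to a nonzero constant divided by $\varepsilon$. Choose the sign of $\varepsilon$ so that this root tends to $-\infty$, and then take $|\varepsilon|$ small. All transverse roots remain in $\operatorname{Re}s<\beta$.

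At the end $E'$ is diagonal and invertible, and $A=(E')^{-1}B'$ has the required properties. ∎

## VI. Stability analysis

We return to the matrices $P$ and $H$ of Section II-B.

**Theorem 1.** *Let $\mathcal G$ be connected, with $\delta\ge2m+4$ and at most one junction. For every affine motion and every shape generic relative to it,*
$$\alpha^*=\max\{\operatorname{Re}\lambda:\ \nu_\lambda>\rho\},\tag{17}$$
*where the maximum of the empty set is $-\infty$. In particular, constant weights can realize the motion and make $\mathcal S$ globally exponentially stable if and only if $\mathcal G$ is $\nu_\lambda$-rooted for every eigenvalue with $\operatorname{Re}\lambda\ge0$.*

*Proof.* Lemma 1 gives the lower bound. For the upper bound, let $\beta$ exceed the right side of (17). Choose a real diagonal matrix $\Theta$ whose diagonal entries are generic over $\mathbb F(p^*)$. Then all entries of $\Theta P$ are generic over $\mathbb F$.

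If there is no junction, take any $g$ satisfying Assumption 1(c). If $j$ is the junction, choose $g$ so that output injection moves the observable eigenvalues of $(H,(\Theta P)_j)$ into $\operatorname{Re}s<\beta$. This is an open condition, so Assumption 1(c) can be met as well. The remaining eigenvalues of $H-g(\Theta P)_j$ are eigenvalues of $H$.

In both cases $\Lambda\subset\{\operatorname{Re}s<\beta\}$. Proposition 1, applied to $\Theta P$ with $r=m+1$, gives a matrix $A$. Then $\Theta^{-1}A\Theta$ is local, satisfies (3), and has the same transverse eigenvalues. ∎

With several junctions, one vector $g$ has to serve all of them. Auxiliary stable modes make this possible at the growth rate of the motion, which we denote by $\gamma$. Thus $\gamma\ge0$ is the largest real part of an eigenvalue of $H$. Let $q\le m/2$ be the number of distinct nonreal conjugate pairs of eigenvalues with real part $\gamma$.

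**Theorem 2.** *Let $\mathcal G$ be any connected graph with $\delta\ge2m+4+4q$, which holds if $\delta\ge4m+4$. Let the shape be generic relative to the motion. Then $\alpha^*<\gamma$ if and only if $\mathcal G$ is $\nu_\lambda$-rooted for every eigenvalue with $\operatorname{Re}\lambda=\gamma$.*

*If $\gamma=0$, as for every rigid motion, this condition is necessary and sufficient for constant weights to realize the motion and make $\mathcal S$ globally exponentially stable.*

*Proof.* Necessity is Lemma 1. If there is no junction, sufficiency follows from Theorem 1. Suppose then that there is one, so that $\rho=1$.

Subtracting $\gamma I$ from both $A$ and $H$ preserves locality and (3). It also preserves genericity, since $\gamma$ is algebraic over $\mathbb F$. We may thus assume that the spectrum of $H$ lies in the closed left half-plane, and that each eigenvalue on the imaginary axis has a single Jordan block. We seek a local solution of (3) with $\alpha(A)<0$.

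*Step 1: auxiliary modes.* Put
$$\tilde H=\operatorname{diag}(H,-1,\dots,-2q),\qquad \tilde P_j=[\theta_jP_j,\ \pi_j],\qquad \tilde g=(g,\mathbf 1_{2q}),$$
where the real scalars $\theta_j$ and real rows $\pi_j$ are free. With $\chi(s)=\det(s-H)$ and $\chi_1(s)=\prod_{l=1}^{2q}(s+l)$,
$$\det(s-\tilde H+\tilde g\tilde P_j)=\chi(s)\big[N_j(s)+\theta_j\chi_1(s)P_j(s-H)^{-1}g\big].\tag{18}$$
Here $N_j/\chi_1=1+\sum_l\pi_{jl}/(s+l)$, so $N_j$ can be any real monic polynomial of degree $2q$. We will make (18) Hurwitz for all $j$ at once.

*Step 2: aligning the phases.* For each eigenvalue $\lambda$ on the axis, choose a Jordan chain $v_{\lambda1},\dots,v_{\lambda e_\lambda}$ that starts with an eigenvector. Take conjugate chains for conjugate eigenvalues, and a real chain for zero.

By genericity, $P_jv_{\lambda1}\ne0$. Rescale the chains so that all the numbers $\chi_1(\lambda)P_jv_{\lambda1}$ have nonzero real part. We claim that $\theta_j$ and a Hurwitz $N_j$ can be chosen so that
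$$\operatorname{Re}\zeta_{j\lambda}>0\ \text{ for all these }\lambda,\qquad \zeta_{j\lambda}:=\frac{\theta_j\chi_1(\lambda)P_jv_{\lambda1}}{N_j(\lambda)}.$$

If zero is an eigenvalue, choose $\theta_j=\pm1$ with $\theta_jP_jv_{01}>0$. Otherwise take $\theta_j=1$. Let $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_q$ be the other eigenvalues on the axis, and take
$$N_j(s)=\prod_{l=1}^q(s^2+\eta s+\mu_{jl}^2),$$
with $\mu_{jl}$ close to, but different from, $\omega_l$. Then $N_j(0)>0$. For $\eta=0$, the value $N_j(\mathrm i\omega_l)$ is real. Moving $\mu_{jl}$ across $\omega_l$ reverses its sign and leaves the signs at the other frequencies unchanged. So all the inequalities can be met. They persist for small $\eta>0$, which makes $N_j$ Hurwitz.

*Step 3: a small common injection.* Take the real vector
$$g=\kappa\sum_\lambda\sum_{l=1}^{e_\lambda}\binom{e_\lambda-1}{l-1}\varepsilon^lv_{\lambda l},\qquad \kappa,\varepsilon>0.$$
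Fix $\lambda$ on the axis, write $e=e_\lambda$, and set $s=\lambda+\varepsilon\sigma$. For $\sigma\ne0$ and $\varepsilon\to0$,
$$(s-H)^{-1}g\ \longrightarrow\ \kappa(\sigma+1)^{e-1}\sigma^{-e}\,v_{\lambda1}.$$
Hence (18), divided by $\varepsilon^e$, converges as a polynomial in $\sigma$ to a nonzero multiple of
$$\sigma^e+\kappa\zeta_{j\lambda}(\sigma+1)^{e-1}.\tag{19}$$
As $\kappa\to\infty$, $e-1$ roots of (19) tend to $-1$, and the last one is $-\kappa\zeta_{j\lambda}+O(1)$. Fix $\kappa$ so that (19) is Hurwitz for all $j$ and $\lambda$.

As $\varepsilon\to0$, the polynomial (18) tends to $\chi N_j$. Exactly $e$ of its roots approach $\lambda$, and by (19) they lie in the open left half-plane. The roots that do not approach the axis tend to stable roots of $\chi N_j$. So all the matrices $\tilde H-\tilde g\tilde P_j$ are Hurwitz for small $\varepsilon$.

*Step 4: conclusion.* This property is open. Perturb $\tilde g$, the $\theta_j$ and the $\pi_j$ so that Assumption 1 holds for $(\tilde H,\tilde P,\tilde g)$ with $r=m+1+2q$. The corresponding set $\Lambda$ lies in the open left half-plane.

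Proposition 1 with $\beta=0$ gives a local $A$ with $A\tilde P=\tilde P\tilde H$. For $\Theta=\operatorname{diag}(\theta_j)$, the matrix $\Theta^{-1}A\Theta$ satisfies (3). Its transverse eigenvalues are those supplied by Proposition 1, together with $-1,\dots,-2q$. ∎

## VII. Examples

We have $\nu_0=m+1-\operatorname{rank}[W,\ b]$, and $\nu_\lambda=\dim\ker(\lambda-W)$ for $\lambda\ne0$. The table lists $\max_\lambda\nu_\lambda$. Under the assumptions of Theorem 1, this is exactly the rootedness needed for arbitrarily fast convergence.

| Motion | In 2D | In 3D |
|---|---|---|
| Rest | 3 | 4 |
| Translation, simple shear, or pure scaling | 2 | 3 |
| Rotation about a point (2D) or an axis (3D) | 1 | 2 |
| Rotation with scaling | 1 | 1 |
| Screw motion with nonzero pitch | – | 1 |

*Two groups and one link.* Join two complete graphs on nine nodes by a single edge. Then $\delta=8$. Taking one root in each group, away from that edge, shows that the graph is 2-rooted. It is not 3-rooted, because one group would contain at most one root, and its other nodes would have a boundary of size at most two.

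By Lemma 1, no constant weights stabilize a generic planar shape at rest on this graph. Every nonzero planar motion, however, has all $\nu_\lambda\le2$. By Theorem 1, each of them can be stabilized at any rate, for almost every shape.

*Connected graphs.* Planar rotations and spatial screw motions have $\gamma=0$, $q=1$, and all multiplicities equal to one. By Theorem 2, they can be stabilized for almost every shape on every connected graph with $\delta\ge12$ and $\delta\ge14$, respectively. These bounds do not depend on the number of agents or of cut nodes.

## VIII. Discussion and future work

For generic shapes and minimum degree linear in the dimension, the connectivity needed by the controller of [1] is set by the geometric multiplicities of the motion. Rest is the most demanding case. Three questions remain open.

First, some degree assumption is necessary, but we have not found the best one. On an $m$-regular graph, (3) determines the weights uniquely for a generic shape, so $\alpha^*$ is finite. Formula (17) therefore fails, for example, for a planar rotation on a cycle with at least four nodes. We do not know whether it holds for all minimum degrees from $m+1$ to $2m+3$.

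Second, on graphs with several junctions, Theorem 2 decides whether $\alpha^*<\gamma$ but does not compute $\alpha^*$. In particular, it does not decide whether an exponentially expanding formation on such a graph can have a vanishing absolute error.

Third, the weights are computed centrally and involve widely separated gains. We give no bounds on their size, on transients, or on sensitivity to errors. The cost in gain of working below the static connectivity threshold is the natural next problem.
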